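\documentclass[aps,pre,onecolumn]{revtex4-2}

\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\vres}{{v_\mathrm{res}}}
\newcommand{\vthr}{{v_\mathrm{thr}}}
\newcommand{\muext}{{\mu_\mathrm{ext}}}
\newcommand{\Xr}{{x_\mathrm{r}}}
\newcommand{\Xt}{{x_\mathrm{t}}}
\newcommand{\taum}{{\tau_\mathrm{m}}}
\newcommand{\tpsi}{\tilde{\psi}}
\newcommand{\Res}{\mathop{\mathrm{Res}}}
\newcommand{\re}{\mathop{\mathrm{Re}}}
\newcommand{\im}{\mathop{\mathrm{Im}}}
\newcommand{\EqRef}[1]{Eq.~\eqref{#1}}
\newcommand{\Result}[2]{\medskip\noindent\textbf{Result #1.} \textit{#2}\medskip}

\begin{document}

\title{Equations of motion for the spectrum of leaky integrate-and-fire populations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The spectral expansion describes a population of spiking neurons through the eigenvalues of a Fokker-Planck operator and a matrix of couplings among its modes.
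These quantities move with the input and are usually computed anew at each working point.
We ask whether the eigenvalues obey a law of motion of their own, and show that they do for leaky integrate-and-fire neurons with white noise, no refractory period and no lower barrier.
With the mean current in the role of time, and outside a countable set of its values, they satisfy the equations of the rational Ruijsenaars-Schneider system with infinitely many particles, the forces being summed in a prescribed order.
The only parameter of these equations is the membrane time constant.
The coupling matrix is one member of the Lax pair, and we express all its entries through the eigenvalues.
The same equations govern the characteristic roots of a recurrent network as its coupling is varied, provided that the feedback is instantaneous and acts only on the mean current, and that the roots are simple and nonresonant.
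Finally, we prove that at fixed noise all nonzero eigenvalues are branches of a single analytic function of the mean current.
It follows that none of them is an algebraic function of the inter-spike interval moments.
\end{abstract}

\maketitle

\section{INTRODUCTION}

A large population of spiking neurons relaxes on many timescales, and these depend on the input it receives.
In the diffusion and mean-field approximations the relaxation rates are the eigenvalues of a Fokker-Planck operator \cite{Abbott1993,Knight2000,Mattia2002}.
The reference model is the leaky integrate-and-fire (LIF) neuron.
With time measured in units of the membrane time constant $\taum$, its potential obeys $dV=(\mu-V)dt+\sigma\,dW$ and is reset to $\vres$ whenever it reaches the threshold $\vthr>\vres$.
The density $p(v,t)$ of the potentials then evolves as
\begin{equation}
\partial_t p=-\partial_v S_p\equiv\mathcal{L}p\,,\qquad
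S_p=(\mu-v)p-\tfrac12\sigma^2\partial_v p\,.
\label{eq:FP}
\end{equation}
The density is continuous and vanishes at $\vthr$.
The firing rate $\nu=S_p(\vthr)$ is reinjected at the reset, so that $S_p(\vres^+)-S_p(\vres^-)=\nu$.
Throughout this work $\sigma>0$, there is no refractory period, and $v$ ranges over $(-\infty,\vthr]$.

In the spectral expansion, $p$ is projected on the modes $\mathcal{L}\phi_n=\lambda_n\phi_n$, which have Gaussian decay at $-\infty$.
The projections $a_n=\langle\psi_n|p\rangle=\int\psi_n\,p\,dv$ are taken with the adjoint eigenfunctions, normalized by $\langle\psi_n|\phi_m\rangle=\delta_{nm}$.
We give unit flux at threshold to every mode, including the stationary one with $\lambda_0=0$.
With this choice $a_0$ is the current-to-rate gain function $\Phi(\mu,\sigma)$.
When the input changes the basis moves with it, and one obtains the firing rate equation \cite{Knight2000,Mattia2002}
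\begin{equation}
\frac{da_n}{dt}=\lambda_n a_n+\sum_m\Big(\frac{d\mu}{dt}\,C^{(1)}_{nm}+\frac{d\sigma^2}{dt}\,C^{(2)}_{nm}\Big)a_m\,,\qquad
\nu=\sum_n a_n\,.
\label{eq:ERE}
\end{equation}
Here $C^{(k)}_{nm}=\langle\partial_k\psi_n|\phi_m\rangle$, with $\partial_1\equiv\partial/\partial\mu$ and $\partial_2\equiv\partial/\partial\sigma^2$.

To use \EqRef{eq:ERE} one needs its coefficients at every input the population visits.
They are commonly tabulated numerically \cite{Augustin2017}, or approximated from the statistics of the inter-spike intervals (ISIs) \cite{Schaffer2013,Pietras2020}.
Vinci and Mattia \cite{Vinci2021} matched the expansion with linear response theory.
For the LIF neuron they reduced the couplings to the stationary mode, $c_{n0}=\Phi\,C_{n0}$ in our notation, to boundary values of $\partial_v\psi_n$ divided by $\lambda_n(\lambda_n+1)$ or $\lambda_n(\lambda_n+2)$.
They left aside the couplings between nonstationary modes.
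Falorsi, Vinci and Mattia \cite{Falorsi2026} later gave the spectral problem a rigorous setting that includes refractoriness, and studied the exceptional points at which two eigenvalues merge.
In all these works the eigenvalues at a given input come from a transcendental equation, to be solved again when the input changes.

The denominators found in \cite{Vinci2021} suggest a further question.
They involve only the distance between the two eigenvalues $\lambda_n$ and $\lambda_0$, as a two-body interaction would.
Do the eigenvalues then obey a closed law of motion, in which neither the eigenfunctions nor the boundaries appear?

We show that they do.
Let a prime denote the derivative with respect to $\mu$, and write $\lambda_{nm}=\lambda_n-\lambda_m$.
For all but countably many $\mu$, and with the order of summation specified below,
\begin{equation}
\lambda_n''=\sum_{m\neq n}\frac{2\,\lambda_n'\,\lambda_m'}{\lambda_{nm}\,(1-\lambda_{nm}^2)}\,.
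\label{eq:RS}
\end{equation}
These are the equations of the rational Ruijsenaars-Schneider (RS) system, the integrable relativistic version of the Calogero-Moser gas \cite{Ruijsenaars1986}.
Threshold, reset and noise do not enter them.

In Sec.~\ref{sec:Coefficients} we express every coefficient of \EqRef{eq:ERE} through the eigenvalues.
In Sec.~\ref{sec:Motion} we derive \EqRef{eq:RS} and extend it to networks with instantaneous feedback on the mean current.
In Sec.~\ref{sec:OneFunction} we prove that any one nonzero eigenvalue yields all the others by analytic continuation in $\mu$.

\section{Expansion coefficients from the eigenvalues}
\label{sec:Coefficients}

\subsection{Shift relations for the spectral equation}

Let $x=(v-\mu)/\sigma$, with values $\Xt$ and $\Xr$ at threshold and reset.
The adjoint equation $(\mu-v)\partial_v\tpsi+\frac12\sigma^2\partial_v^2\tpsi=s\tpsi$ has, up to a factor, one solution with at most power-law growth at $-\infty$:
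\begin{equation}
\tpsi(v,s)=\frac{1}{\Gamma(s)}\int_0^\infty u^{s-1}e^{(v-\mu)u-\sigma^2u^2/4}\,du=\sigma^{-s}y(x,s)\,,\qquad
y(x,s)=2^{s/2}e^{x^2/2}\mathcal{D}_{-s}(-\sqrt2\,x)\,.
\label{eq:Psi}
\end{equation}
The integral converges for $\re s>0$, and the parabolic cylinder function $\mathcal{D}$ continues it to an entire function of $(x,s)$ \cite{Erdelyi1953,NIST}.
In particular $\tpsi(v,0)=1$ and $\tpsi(v,-1)=\mu-v$.
Differentiation under the integral gives
\begin{equation}
\partial_v\tpsi(v,s)=s\,\tpsi(v,s+1)\,,\qquad
\partial_k\tpsi(v,s)=-b_k(s)\,\tpsi(v,s+k)\,,
\label{eq:Shift}
\end{equation}
with $b_1=s$ and $b_2=s(s+1)/4$.
Integrals of this kind and the associated ladder relations are familiar from the linear response of LIF neurons \cite{Richardson2010,Schuecker2014}.

For a function of $v$ we write $[f]=f(\vthr)-f(\vres)$.
The eigenvalues are the zeros of $D(s)=[\tpsi(\cdot,s)]$ \cite{Knight2000,Vinci2021}, and we count them with their multiplicity.
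The nonzero ones are the zeros of
\begin{equation}
E(s)=\frac{D(s)}{s}=\int_\vres^\vthr\tpsi(v,s+1)\,dv\,.
\label{eq:E}
\end{equation}
With $\ell=\vthr-\vres$ and $\bar v=(\vthr+\vres)/2$, we have
\begin{equation}
\partial_\mu E(s)=-(s+1)E(s+1)\,,\qquad E(-1)=\ell\,,\qquad E(-2)=\ell\,(\mu-\bar v)\,.
\label{eq:EShift}
\end{equation}

Now integrate $\langle\tpsi|\mathcal{L}\phi_m\rangle$ by parts on both sides of the reset.
The only surviving boundary terms come from the unit flux that leaves at $\vthr$ and enters at $\vres$.
Hence $\lambda_m\langle\tpsi|\phi_m\rangle=s\langle\tpsi|\phi_m\rangle-D(s)$, which is the overlap formula of \cite{Falorsi2026}:
\begin{equation}
K_m(s)\equiv\langle\tpsi(\cdot,s)|\phi_m\rangle=\frac{D(s)}{s-\lambda_m}\,.
\label{eq:Overlap}
\end{equation}
For a simple eigenvalue we therefore have $\psi_n=\tpsi(\cdot,\lambda_n)/Z_n$ with $Z_n=K_n(\lambda_n)=\partial_sD(\lambda_n)$, as in \cite{Vinci2021}.
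The mass of the stationary mode is $Z_0=E(0)=1/\Phi$.

The velocities of simple eigenvalues are the residues of two meromorphic functions:
\begin{equation}
g_k(s)=-\frac{\partial_kD(s)}{D(s)}=b_k(s)\frac{D(s+k)}{D(s)}\,,\qquad
\partial_k\lambda_n=\Res_{s=\lambda_n}g_k(s)=\frac{b_k(\lambda_n)D(\lambda_n+k)}{Z_n}\,.
\label{eq:Velocities}
\end{equation}
These functions are related by $4g_2(s)=g_1(s)\,g_1(s+1)$.

To sum over the spectrum we need to control them at large $s$.
In Appendix~\ref{sec:AppendixA} we construct, for each real $\mu$, contours $\mathcal{C}_j$ around the origin.
They have length $O(R_j)$ and lie in $R_j/2\le|s|\le R_j$, where $R_j\to\infty$.
On them $D\neq0$ and
\begin{equation}
g_1(s)=O(|s|^{1/2})\,,\qquad g_2(s)=\frac{s}{2\sigma^2}+O(|s|^{1/2})\,.
\label{eq:Bounds}
\end{equation}
\emph{Each sum over eigenvalues in our results means the limit, as $j\to\infty$, of the sum over those enclosed by $\mathcal{C}_j$.}
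The derivations also prove that these limits exist.

We call a real $\mu$ \emph{regular} if all eigenvalues are simple and no two of them differ by $1$ or $2$.
We prove in Sec.~\ref{sec:Consequences} that, for any fixed $\sigma$, $\vthr$ and $\vres$, all but countably many $\mu$ are regular.

\subsection{Coupling terms $C_{nm}$ between any two modes}

Let $\mu$ be regular.
Differentiating $\psi_n=\tpsi(\cdot,\lambda_n)/Z_n$ and using Eqs.~\eqref{eq:Shift} and \eqref{eq:Overlap}, we find
\begin{equation}
Z_n\,C^{(k)}_{nm}=-b_k(\lambda_n)K_m(\lambda_n+k)+(\partial_k\lambda_n)\,\partial_sK_m(\lambda_n)-\delta_{nm}\,\partial_kZ_n\,.
\label{eq:Craw}
\end{equation}
By \EqRef{eq:Velocities}, the first term on the right equals $-Z_n\,\partial_k\lambda_n/(\lambda_{nm}+k)$.
For $m\neq n$ we also have $\partial_sK_m(\lambda_n)=Z_n/\lambda_{nm}$, and so
\begin{equation}
C^{(k)}_{nm}=\chi_k(\lambda_{nm})\,\partial_k\lambda_n\quad(m\neq n)\,,\qquad
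\chi_k(u)=\frac1u-\frac1{u+k}=\frac{k}{u(u+k)}\,.
\label{eq:Cnm}
\end{equation}

For $m=n$, the chain rule gives $\partial_kZ_n=(\partial_k\lambda_n)\,\partial_sK_n(\lambda_n)+(\partial_kK_n)(\lambda_n)$, the last derivative being taken at fixed $s$.
Moreover $-\partial_kK_n/K_n=g_k(s)-\partial_k\lambda_n/(s-\lambda_n)$.
Equation~\eqref{eq:Craw} thus becomes
\begin{displaymath}
C^{(k)}_{nn}=-\frac{\partial_k\lambda_n}{k}+\lim_{s\to\lambda_n}\Big(g_k(s)-\frac{\partial_k\lambda_n}{s-\lambda_n}\Big)\,.
\end{displaymath}
In both cases $C^{(k)}_{nm}$ is the residue of $g_k(s)\chi_k(s-\lambda_m)$ at $s=\lambda_n$.
This function has no pole at $s=\lambda_m-k$, because $g_k$ vanishes there.
Integrating it over $\mathcal{C}_j$ and using \EqRef{eq:Bounds}, we obtain
\begin{equation}
\sum_nC^{(1)}_{nm}=0\,,\qquad\sum_nC^{(2)}_{nm}=\frac{1}{\sigma^2}\,.
\label{eq:Columns}
\end{equation}
These sum rules give the diagonal couplings in terms of the off-diagonal ones.

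\subsection{Transfer function and gain as products over the spectrum}

The velocities in \EqRef{eq:Cnm} can in turn be found from the positions of the eigenvalues.
The transfer function from the mean current to the firing rate is \cite{Brunel1999,Lindner2001,Vinci2021}
\begin{equation}
H_\mu(s)=\frac{\Phi}{s+1}\,\frac{[\partial_v\tpsi]}{[\tpsi]}=\frac{\Phi\,g_1(s)}{s+1}=\frac{E(s+1)}{E(0)\,E(s)}\,.
\label{eq:H}
\end{equation}
Appendix~\ref{sec:AppendixA} shows that $E$ has order at most one, and that $g_1(s)\sim\sqrt{2s}/\sigma$ as $s\to+\infty$.
By Hadamard's theorem, $\sum_{n\ne0}|\lambda_n|^{-2}<\infty$ and
$E(s)=E(0)\,e^{\beta s}\prod_{n\neq0}(1-s/\lambda_n)\,e^{s/\lambda_n}$ for some constant $\beta$.
All exponential factors cancel in the ratio $E(s+1)E(-1)/\big(E(s)E(0)\big)$.
Since $E(-1)=\ell$, we obtain the absolutely convergent products
\begin{equation}
H_\mu(s)=\frac1\ell\prod_{n\neq0}\frac{(\lambda_n-s-1)(\lambda_n+1)}{(\lambda_n-s)\,\lambda_n}\,,\qquad
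\partial_\mu\Phi=H_\mu(0)=\frac1\ell\prod_{n\neq0}\Big(1-\frac{1}{\lambda_n^2}\Big)\,.
\label{eq:Product}
\end{equation}
There are infinitely many eigenvalues, because a rational function cannot decay as $s^{-1/2}$.

The rate follows from $\Phi=\sigma\lim_{s\to+\infty}\sqrt{s/2}\,H_\mu(s)$.
Equation~\eqref{eq:H} then gives $g_1$, hence $g_2$, and their residues are the velocities.

\Result{1}{For every real $\mu$, the transfer function and the slope of the gain function are given by \EqRef{eq:Product}. For regular $\mu$, all couplings are given by Eqs.~\eqref{eq:Cnm} and \eqref{eq:Columns}. The spectrum at such a point, together with $\sigma$ and $\vthr-\vres$, thus gives every coefficient of \EqRef{eq:ERE} there.}

Two simple consequences are worth noting.
First, by \EqRef{eq:E} we have $E>0$ for real $s\ge-1$, so real eigenvalues contribute factors in $(0,1)$ to the second product.
A slope larger than $1/\ell$, the value for a perfect integrator, therefore forces the presence of an oscillatory mode.
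Second, the derivation of \EqRef{eq:Cnm} for $C^{(1)}_{n0}$ only needs $\lambda_n$ to be simple, since $-1$ is never an eigenvalue.
By \EqRef{eq:Velocities}, this coupling vanishes exactly when $\lambda_n+1$ is an eigenvalue too.

\section{Eigenvalues as interacting particles}
\label{sec:Motion}

\subsection{Motion driven by the mean current}
\label{sec:RS}

We use the pole-expansion method of soliton theory \cite{Calogero1978,Krichever1995}, in a form that will also cover coupled networks.
Let $P(s,\mu)$ be an entire function such that, for some constant $a$,
\begin{equation}
\partial_\mu P(s)=-(s+a)\,P(s+1)\,.
\label{eq:PShift}
\end{equation}
Set $G(s)=-\partial_\mu P(s)/P(s)=(s+a)P(s+1)/P(s)$.
The logarithmic derivative of the second expression gives
\begin{equation}
\partial_\mu G(s)=G(s)\big(G(s)-G(s+1)\big)\,.
\label{eq:Burgers}
\end{equation}

Consider a value of $\mu$ at which the zeros $s_n$ of $P$ are simple and \emph{nonresonant}, meaning that no two differ by $1$.
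Suppose also that $G=O(|s|^{1/2})$ on the contours $\mathcal{C}_j$.
Near $s_n$ we can write $G=s_n'/(s-s_n)+G_n+O(s-s_n)$, and $G(s+1)$ is regular there.
Comparing the coefficients of $(s-s_n)^{-1}$ in \EqRef{eq:Burgers}, we get
\begin{equation}
s_n''=s_n'\,\big(2G_n-G(s_n+1)\big)\,.
\label{eq:Local}
\end{equation}

To evaluate the last factor we integrate $G(s)\,\kappa(s-s_n)$ over $\mathcal{C}_j$, where
\begin{displaymath}
\kappa(u)=\chi_1(u)-\chi_1(-u)=\frac2u-\frac1{u+1}-\frac1{u-1}=\frac{2}{u(1-u^2)}\,.
\end{displaymath}
The integral is $O(R_j^{-3/2})$, so the residues add up to zero.
The residue at $s_n$ is $2G_n$, because $\kappa$ is odd.
The residues at $s_n\pm1$ are $-G(s_n\pm1)$, and $G(s_n-1)=0$ because $P(s_n)=0$.
At any other zero $s_m$ the residue is $-s_m'\,\kappa(s_n-s_m)$.
Equation~\eqref{eq:Local} therefore reads
\begin{equation}
s_n''=\sum_{m\neq n}s_n'\,s_m'\,\kappa(s_n-s_m)\,.
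\label{eq:RSgeneral}
\end{equation}

By Eqs.~\eqref{eq:EShift} and \eqref{eq:Bounds}, the argument applies at every regular $\mu$ to $P=E$, with $a=1$ and $G=g_1$.
This proves \EqRef{eq:RS}.
The stationary eigenvalue is at rest and does not contribute to the sum.

\subsection{Lax pair and motion driven by the variance}

The matrix of the voltage derivative in the moving basis follows from Eqs.~\eqref{eq:Shift}, \eqref{eq:Overlap} and \eqref{eq:Velocities}:
\begin{displaymath}
L_{nm}=\langle\partial_v\psi_n|\phi_m\rangle=\frac{\lambda_n'}{\lambda_{nm}+1}\,.
\end{displaymath}
This is the Lax matrix of the RS system \cite{Ruijsenaars1986,Bruschi1987}.
We now check that its partner is the coupling matrix $\mathbf{C}\equiv\mathbf{C}^{(1)}$.
For $j\neq n,m$, partial fractions give
\begin{displaymath}
C_{nj}L_{jm}-L_{nj}C_{jm}=L_{nm}\,\lambda_j'\,\big(\chi_1(\lambda_{nj})-\chi_1(\lambda_{jm})\big)\,.
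\end{displaymath}
For $n=m$, the sum of these terms is $\lambda_n''=\partial_\mu L_{nn}$ by \EqRef{eq:RS}, and the term $j=n$ vanishes.
For $n\neq m$, the terms $j=n$ and $j=m$ add $L_{nm}\big(C_{nn}-C_{mm}+(\lambda_m'-\lambda_n')/\lambda_{nm}\big)$.
Inserting $C_{nn}=-\sum_{j\neq n}\lambda_j'\chi_1(\lambda_{jn})$ from \EqRef{eq:Columns}, and likewise for $C_{mm}$, we find
\begin{displaymath}
(\mathbf{CL}-\mathbf{LC})_{nm}=L_{nm}\Big(\sum_{j\neq n}\lambda_j'\,\kappa(\lambda_{nj})-\frac{\lambda_n'-\lambda_m'}{\lambda_{nm}+1}\Big)\,.
\end{displaymath}
By \EqRef{eq:RS} this is $\partial_\mu L_{nm}$.
Thus, entry by entry,
\begin{equation}
\partial_\mu\mathbf{L}=\mathbf{CL}-\mathbf{LC}\,.
\label{eq:Lax}
\end{equation}

The same matrix controls the effect of the noise.
The residue of $4g_2(s)=g_1(s)g_1(s+1)$ at $\lambda_n$ gives $4\,\partial_2\lambda_n=\lambda_n'\,g_1(\lambda_n+1)$.
Integrating $2g_1(s)/\big(1-(s-\lambda_n)^2\big)$ over $\mathcal{C}_j$, and using $g_1(\lambda_n-1)=0$, we get $g_1(\lambda_n+1)=\sum_m2\lambda_m'/(1-\lambda_{nm}^2)$.
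Hence
\begin{equation}
\frac{\partial\lambda_n}{\partial\sigma^2}=\frac12\sum_m\frac{\lambda_n'\,\lambda_m'}{1-\lambda_{nm}^2}=\frac12\,(\mathbf{L}^2)_{nn}\,,
\label{eq:SigmaFlow}
\end{equation}
where the sum includes $m=n$.

\Result{2}{At every regular $\mu$ the eigenvalues satisfy the RS equations \eqref{eq:RS}, and the coupling matrix satisfies the Lax equation \eqref{eq:Lax}. The velocities with respect to the variance follow from those with respect to the mean through \EqRef{eq:SigmaFlow}.}

\subsection{Characteristic roots of a recurrent network}

We now couple the neurons through the mean current, $\mu(t)=\muext+KJ\nu(t)$, where $K$ is the number of synapses per neuron and $J$ is their efficacy.
There is no delay, and both $\muext$ and $\sigma$ are held fixed.
Each real $\mu$ is a fixed point for exactly one coupling, $KJ=(\mu-\muext)/\Phi(\mu,\sigma)$.
The total mean current thus labels all fixed points of this family of networks, whether excitatory or inhibitory, stable or unstable.

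Perturbations proportional to $e^{st}$ obey the characteristic equation $1=KJ\,H_\mu(s)$ \cite{Brunel1999,Mattia2002}.
Clearing the denominator in \EqRef{eq:H}, we define the characteristic roots $s_n(\mu)$ as the zeros of
\begin{equation}
N(s)=E(s)-w\,E(s+1)\,,\qquad w=\mu-\muext\,.
\label{eq:N}
\end{equation}
Self-consistency makes the coefficient $w=KJ\Phi$ grow with $\mu$ at unit rate.
From \EqRef{eq:EShift} we then have
\begin{equation}
\partial_\mu N(s)=-(s+1)E(s+1)-E(s+1)+w\,(s+2)E(s+2)=-(s+2)\,N(s+1)\,.
\label{eq:NShift}
\end{equation}
This is \EqRef{eq:PShift} with $a=2$.

It remains to check the growth condition.
Writing $N=E\,\big(1-wg_1/(s+1)\big)$, we find
\begin{displaymath}
G=g_1+\frac{g_1+w\,\partial_\mu g_1}{s+1-wg_1}\,.
\end{displaymath}
By \EqRef{eq:Burgers}, $\partial_\mu g_1=g_1^2-4g_2$, which is $O(|s|)$ on $\mathcal{C}_j$.
Hence $G=g_1+O(1)$ there, and Sec.~\ref{sec:RS} applies.

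\Result{3}{Consider the networks with instantaneous feedback on the mean current, at fixed $\muext$ and $\sigma$. At every real $\mu$ where the characteristic roots are simple and nonresonant, they satisfy \EqRef{eq:RSgeneral}, the same law as the eigenvalues of uncoupled neurons.}

At zero coupling $N=E$ and $s_n=\lambda_n$, while the residue of $G$ gives $s_n'=\lambda_n'\,(\lambda_n+2)/(\lambda_n+1)$.
The two spectra therefore start from the same positions and obey the same equations, with different initial velocities.

\section{One eigenvalue for the whole spectrum}
\label{sec:OneFunction}

\subsection{Roots at large complex input}

Equation~\eqref{eq:RS} ties each eigenvalue to all the others.
We now ask whether some group of modes can nevertheless be separated analytically from the rest.
We fix $\sigma$, $\vthr$ and $\vres$, let $\mu$ be complex, and use $z=\Xt=(\vthr-\mu)/\sigma$ as the variable.

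We treat two cases together: $P=E$ with $a=1$, and $P=N$ with $a=2$ and $\muext\neq\bar v$.
By \EqRef{eq:EShift}, $E(-1)=\ell$ and $N(-2)=\ell\,(\muext-\bar v)$.
In both cases, therefore,
\begin{equation}
P(-a,z)\ \text{is a nonzero constant}\,.
\label{eq:Omitted}
\end{equation}
Our aim is to show that the analytic curve $\Sigma=\{(s,z)\in\mathbb{C}^2:P=0\}$ is irreducible.

Let $\gamma(s)=1/\Gamma(s+a)$.
Appendix~\ref{sec:AppendixB} establishes two facts, for $s$ in any fixed disk and $|z|$ large enough.
First, $P\neq0$ when $|\arg z|\ge5\pi/16$.
Second, in each of the two sectors $-\pi/16\le\pm\arg z\le3\pi/8$,
\begin{equation}
P=B_\pm(s,z)\,\big(\gamma(s)-e^{-\Theta_\pm(s,z)}\big)\,,\qquad\Theta_\pm=z^2+O(\log|z|)\,,
\label{eq:LargeZ}
\end{equation}
where $B_\pm$ and $\Theta_\pm$ are holomorphic and $B_\pm\neq0$.

For $|\arg z|\le\pi/32$ and $|z|$ large, $e^{-\Theta_\pm}$ is uniformly small.
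By Rouch\'e's theorem, $P$ then has exactly one zero $s_*(z)$ in $|s+a|<1/2$, and this zero is simple.
For $P=E$ it is the eigenvalue that tends to $-1$ as $\mu\to-\infty$.
Its graph lies in a single irreducible component of $\Sigma$, which we call $\Sigma_*$.

\subsection{Irreducibility of the spectral curve}

Fix a closed disk $\Omega$ centered at $-a$, with half-integer radius.
We claim that every point of $\Sigma$ with $s\in\Omega$ and $|z|$ large enough is a smooth point of $\Sigma$ that belongs to $\Sigma_*$.
We give the argument for $0\le\arg z\le5\pi/16$.
For the lower sector one uses $\Theta_-$ and reverses all angles.

We first use $\theta=\Theta_+(s,z)$ as a coordinate in place of $z$.
Let
\begin{displaymath}
T=\{\theta:\ |\theta|\ge R\,,\ -\pi/16\le\arg\theta\le11\pi/16\}\,,
\end{displaymath}
with $R$ large, and take $s\in\Omega$ and $\theta\in T$.
In the variable $z^2$, the disk $|z^2-\theta|\le|\theta|^{1/2}$ lies in the domain of $\Theta_+$ and contains all solutions of $\Theta_+(s,z)=\theta$.
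By Rouch\'e's theorem there is exactly one solution.
It is simple, and so it depends holomorphically on $(s,\theta)$.
Each pair $(s,\theta)\in\Omega\times T$ with
\begin{equation}
\gamma(s)=e^{-\theta}
\label{eq:Model}
\end{equation}
thus gives a point of $\Sigma$ at which $\partial_zP\neq0$.
All points considered in the claim arise in this way.
A path of such pairs gives a path of smooth points of $\Sigma$, which cannot leave its irreducible component.

Next choose $h$ so large that $\{s\in\Omega:|\gamma(s)|\le e^{-h}\}$ consists of small disjoint topological disks $U_i$ around the simple zeros $-a-i$ of $\gamma$, for $i=0,1,\dots$
We may assume that $\gamma$ maps each $U_i$ conformally onto the disk of radius $e^{-h}$, and that $U_0$ lies in $|s+a|<1/2$.
Removing the interiors of the $U_i$ from $\Omega$ leaves a compact connected set $\Omega_0$.
On it, $\log|\gamma|$ and $\partial_s\gamma/\gamma$ are bounded.

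Starting from a solution of \EqRef{eq:Model} with $|\theta|$ large, we move in three steps.
\begin{enumerate}
\item If $s$ lies in some $U_i$, then $\re\theta\ge h$. We rotate $\theta$ counterclockwise at constant modulus until $\re\theta=h$. The point $s=\gamma^{-1}(e^{-\theta})$ follows within $U_i$ and ends on its boundary.
\item Now $s\in\Omega_0$, so $\re\theta$ is bounded. Since $\theta\in T$, its imaginary part is large and positive. We move $s$ to the boundary of $U_0$ along a path of bounded length in $\Omega_0$, continuing $\theta=-\log\gamma(s)$. This changes $\theta$ by a bounded amount, so it stays in $T$.
\item We rotate $\theta$ clockwise to the positive real axis, with $s$ following within $U_0$.
\end{enumerate}
At the end $|z|$ is large, $\arg z$ is small and $|s+a|<1/2$.
The final point is therefore on the graph of $s_*$, which proves the claim.

Suppose now that $\Sigma$ had another component $\Sigma_1$.
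A smooth point belongs to only one component, so by the claim $z$ is bounded on $\Sigma_1$ whenever $s$ is bounded.
The projection of $\Sigma_1$ to the $s$ plane is then proper, and its image is closed.
The projection is not constant, for otherwise $\Sigma_1$ would be a whole line $s=\mathrm{const}$, on which $z$ is unbounded.
Its image is therefore also open, and so it is the whole plane.
In particular $\Sigma_1$ contains a point with $s=-a$, which contradicts \EqRef{eq:Omitted}.
Hence $\Sigma=\Sigma_*$ is irreducible.

\subsection{Analytic continuation and regular inputs}
\label{sec:Consequences}

On an irreducible curve, an entire function either vanishes identically or has a discrete set of zeros.
We use this fact three times.

First, $\partial_sP$ does not vanish on the graph of $s_*$, so the multiple roots form a discrete subset of $\Sigma$.
This subset contains the singular points of $\Sigma$, and its complement is connected.
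Any two simple roots are thus joined by a path of simple roots.
Along this path the implicit function theorem continues one into the other.

Second, Eqs.~\eqref{eq:PShift} and \eqref{eq:Omitted} show by induction that $P(-a-k)$ is a polynomial in $\mu$ of degree exactly $k$.
For $k=1,2$ the curve therefore has a point with $s=-a-k$, and at that point $P(s+k)=P(-a)\neq0$.
So $P(s+k)$ has only a discrete set of zeros on $\Sigma$.
Multiple roots, and pairs of roots that differ by $1$ or $2$, thus occur for at most countably many $\mu$.

Third, suppose that on some interval of $\mu$ a nonzero eigenvalue satisfies $\sum_{i=0}^{r}\alpha_i(\mu)\,\lambda_n^i=0$, with entire coefficients that are not all identically zero.
Then $\sum_i\alpha_i(\mu)s^i$ vanishes on the whole curve $E=0$.
At any real $\mu$ where some $\alpha_i\neq0$ there would be at most $r$ distinct nonzero eigenvalues, whereas there are infinitely many.
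Meromorphic coefficients reduce to entire ones by clearing denominators.

\Result{4}{Fix $\sigma>0$ and $\vres<\vthr$. All simple nonzero eigenvalues are analytic continuations of one another in the complex $\mu$ plane. None of them is algebraic over the field of functions meromorphic in that plane. All but countably many real $\mu$ are regular. For the networks of Result 3 with $\muext\neq(\vthr+\vres)/2$, the simple characteristic roots are likewise continuations of one another, and the roots are simple and nonresonant for all but countably many $\mu$.}

The restriction on $\muext$ is needed for the continuation property.
If $\muext=\bar v$, then $s=-2$ is a characteristic root for every coupling, and it forms a component of its own.

\section{Conclusion}

For LIF neurons without refractoriness or lower barrier, the coefficients of the spectral expansion can be obtained without computing any eigenfunction.
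Given $\sigma$ and $\vthr-\vres$, the spectrum fixes the gain function, the transfer function and, at regular inputs, the full coupling matrix.
Its motion obeys \EqRef{eq:RS}, where physical units are restored by replacing $1-\lambda_{nm}^2$ with $1-\taum^2\lambda_{nm}^2$.
By Result 4, a single nonzero eigenvalue known on an interval of mean currents determines all the rest in principle.

For $m=0$ and $k=1$, \EqRef{eq:Cnm} recovers the coefficient $c^{(\mu)}_{n0}$ of Vinci and Mattia \cite{Vinci2021}, and identifies their boundary term $[\partial_v\psi_n]$ with the velocity $\lambda_n'$.
For $k=2$ it gives $c^{(\sigma)}_{n0}=\Phi\,[(v-\mu)\partial_v\psi_n]/\big(\sigma^2\lambda_n(\lambda_n+2)\big)$.
This has the form of their Eq.~(39), but equals $-2$ times the expression printed there.

Result 4 also bears on reduced models.
For the perfect integrator, the eigenvalues are polynomials in the firing rate and the squared coefficient of variation of the ISIs \cite{Pietras2020}, and formulas of this type are used as approximations for leaky neurons \cite{Schaffer2013,Pietras2020}.
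For the LIF neuron the Laplace transform of the ISI density is $\tpsi(\vres,s)/\tpsi(\vthr,s)$, and $\tpsi(v,0)=1$, so all ISI moments are entire in $\mu$.
No algebraic formula in finitely many of them can therefore give a nonzero eigenvalue exactly on an interval of mean currents.

Several ideas used here come from other fields.
Pechukas \cite{Pechukas1983} and Yukawa \cite{Yukawa1985} described the levels of a parameter-dependent Hamiltonian as a gas of particles.
In general that description needs an additional dynamical variable for each pair of levels, whereas here the equations close on positions and velocities.
The link between RS particles and the poles of solutions of difference equations is due to Krichever and Zabrodin \cite{Krichever1995}, and Zabrodin and Zotov \cite{Zabrodin2018} treat an equation close to \EqRef{eq:Burgers} with finitely many particles.
What is new, to our knowledge, is that the infinite spectra of both uncoupled and recurrent LIF populations realize this system, with no force from infinity.
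Result 4 is an analogue of the property discovered by Bender and Wu \cite{Bender1969} for the quartic oscillator and proved by Eremenko and Gabrielov \cite{Eremenko2009}.
Our proof is different, and rests on the fact that one value of $s$ is never a root.

Some questions remain open.
We have not studied the convergence of the expansion \eqref{eq:ERE}, or the initial value problem for the infinite system \eqref{eq:RS}.
Our derivation uses the linear leak through \EqRef{eq:Shift}, and it does not cover refractory periods, transmission delays or feedback on the variance.
Whether closed equations of motion survive in those cases is unknown to us.

\appendix

\section{Derivation of \EqRef{eq:Bounds}}
\label{sec:AppendixA}

We use two classical properties of the parabolic cylinder functions (\cite{Erdelyi1953}, Secs.~8.4 and 8.2), rewritten for $y$.
For $\re s\ge0$ and $|s|\to\infty$,
\begin{equation}
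y(x,s)=y(0,s)\,e^{x^2/2+x\sqrt{2s}}\big(1+O(|s|^{-1/2})\big)\,,\qquad
y(0,s)=\frac{\sqrt\pi}{\Gamma\big(\frac{s+1}{2}\big)}\,,
\label{eq:LargeS}
\end{equation}
uniformly for $x$ in compact subsets of $\mathbb{C}$.
By Cauchy's estimate, the $x$ derivative of the error term obeys the same bound.
The second property is the connection formula
\begin{displaymath}
y(x,s)=\frac{2^{s-1}\Gamma(1-s)}{\sqrt\pi}\,e^{x^2}\sum_\pm e^{\mp i\pi s/2}\,y(\pm ix,1-s)\,.
\end{displaymath}
For $\re s\le0$, write $s=-q^2/2$ with $|\arg q|\le\pi/4$.
Since $\sqrt{2(1-s)}=q+O(1/q)$, the two formulas combine into
\begin{equation}
y(x,s)=A(s)\sum_\pm Y_\pm(x)\big(1+O(1/q)\big)\,,\qquad
Y_\pm(x)=e^{x^2/2\pm i(\pi q^2/4+qx)}\,.
\label{eq:LeftPlane}
\end{equation}
Here $A(s)=2^{s-1}\Gamma(1-s)/\Gamma(1-s/2)\neq0$, and the error terms can again be differentiated in $x$.
Equations~\eqref{eq:LargeS} and \eqref{eq:LeftPlane}, with Stirling's formula, give $\log|E(s)|\le O(|s|\log|s|)$.
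Thus $E$ has order at most one.

Now let $\mu$ be real, and choose $q_j>0$ such that
\begin{displaymath}
q_j=\frac{(2j+1)\pi}{\Xt-\Xr}+O(1/j)\,,\qquad\frac{\pi q_j^2}{4}+q_j\Xt\in2\pi\mathbb{Z}\,.
\end{displaymath}
This is possible because the derivative of $\pi q^2/4+q\Xt$ is of order $j$ near $q_j$.
In the left half-plane, $\mathcal{C}_j$ is the parabolic arc $q=q_j+i\eta$ with $|\eta|\le q_j$.
We close it with the semicircle $|s|=R_j=q_j^2$ in the right half-plane.

On the semicircle $\re\sqrt{2s}\ge|s|^{1/2}$.
By \EqRef{eq:LargeS}, $y(\Xr,s)/y(\Xt,s)\to0$ and $\partial_xy/y=\sqrt{2s}+O(1)$ at both boundaries.
It follows that
\begin{equation}
|\partial_v\tpsi(\vthr,s)|+|\partial_v\tpsi(\vres,s)|=O(|s|^{1/2})\,|D(s)|\,.
\label{eq:Master}
\end{equation}
The same estimates give $g_1=[\partial_v\tpsi]/D\sim\sqrt{2s}/\sigma$ as $s\to+\infty$.

On the arc, the leading part of $\sigma^sD/A$ is the sum of the four terms $Y_\pm(\Xt)$ and $-Y_\pm(\Xr)$.
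Let $M$ be the sum of their moduli.
By the choice of $q_j$, the two terms with index $\pm$ both have phase $\mp\pi\eta^2/4+O(1/j)$, modulo $2\pi$.
For $|\eta|\le1$, the real part of the sum is thus at least $(\cos\frac\pi4-o(1))M$.
For $|\eta|\ge1$ we use $|Y_\pm(x)|=e^{x^2/2\mp\eta(\pi q_j/2+x)}$.
One pair of terms is then exponentially small relative to the other, so the sum has modulus $(1-o(1))M$.

Hence $|\sigma^sD|\ge|A|M/2$ on the whole arc for large $j$.
Differentiating \EqRef{eq:LeftPlane} gives $|\partial_xy|=O(|q|)\,|A|M$ at $\Xt$ and $\Xr$.
So \EqRef{eq:Master} holds on all of $\mathcal{C}_j$.
Finally, \EqRef{eq:Shift} and the differential equation for $\tpsi$ give
\begin{displaymath}
g_1=\frac{[\partial_v\tpsi]}{D}\,,\qquad
g_2=\frac{[\partial_v^2\tpsi]}{4D}=\frac{s}{2\sigma^2}+\frac{[(v-\mu)\partial_v\tpsi]}{2\sigma^2D}\,,
\end{displaymath}
and \EqRef{eq:Bounds} follows.

\section{Derivation of \EqRef{eq:LargeZ}}
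\label{sec:AppendixB}

All estimates in this appendix are uniform for $s$ in a fixed disk.
We use the large-argument expansion and a second connection formula (\cite{NIST}, Secs.~12.9 and 12.2):
\begin{align}
y(x,s)&=(-x)^{-s}\big(1+O(x^{-2})\big)\,,\qquad|\arg(-x)|\le3\pi/4-\delta\,,
\label{eq:LargeX}\\
y(x,s)&=e^{\pm i\pi s}\,y(-x,s)+\frac{2^s\sqrt\pi}{\Gamma(s)}\,e^{x^2\pm i\pi(s-1)/2}\,y(\pm ix,1-s)\,,
\label{eq:Connection}
\end{align}
where $\delta>0$ is arbitrary.
Set $d=\ell/\sigma$, $x_0=z-d/2$ and $\xi=(\muext-\bar v)/\sigma$, so that $w/\sigma=-x_0-\xi$.
Equations~\eqref{eq:E} and \eqref{eq:N} become
\begin{displaymath}
\sigma^sE=F(s)\equiv\frac{y(z,s)-y(z-d,s)}{s}=\int_{z-d}^{z}y(x,s+1)\,dx\,,\qquad
\sigma^sN=F(s)+(x_0+\xi)F(s+1)\,.
\end{displaymath}

For $|\arg z|\ge5\pi/16$, \EqRef{eq:LargeX} applies directly.
Expanding the integrand around the midpoint $x_0$ gives $F(s)=d\,(-x_0)^{-s-1}\big(1+O(z^{-2})\big)$.
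In $N$ the leading terms cancel, leaving $\sigma^sN=d\,(-x_0)^{-s-2}\big(\xi+O(1/z)\big)$.
In both cases
\begin{equation}
\sigma^sP=c\,(-z)^{-s-a}\big(1+O(1/z)\big)\,,
\label{eq:Algebraic}
\end{equation}
with $c=d$ for $E$ and $c=d\,\xi\neq0$ for $N$.
Thus $P$ has no zeros with large $|z|$ in this sector.

For $-\pi/16\le\pm\arg z\le3\pi/8$ we split $F$ using \EqRef{eq:Connection}.
The first term contributes $e^{\pm i\pi(s+1)}\int_{z-d}^zy(-x,s+1)\,dx$.
The computation just made then gives the right-hand side of \EqRef{eq:Algebraic}, with $-z$ read as $e^{\mp i\pi}z$.
The second term contributes
\begin{displaymath}
\frac{2^s\sqrt\pi}{\Gamma(s+1)}\,e^{z^2}z^{s-1}\big(1+O(z^{-2})\big)
\end{displaymath}
to $F$, because its value at $z-d$ is smaller than its value at $z$ by a factor $O(e^{-2d\re z})$.
Using $1/\Gamma(s+1)=(s+1)/\Gamma(s+2)$ in the case of $N$, we obtain in both cases
\begin{displaymath}
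\sigma^sP=c\,(e^{\mp i\pi}z)^{-s-a}\big(1+O(1/z)\big)+\gamma(s)\,2^{s+a-1}\sqrt\pi\,e^{z^2}z^{s+2a-3}\big(1+O(1/z)\big)\,.
\end{displaymath}
Both error terms are holomorphic in $(s,z)$.
We define $\sigma^sB_\pm$ as the factor multiplying $\gamma(s)$, and $-e^{-\Theta_\pm}$ as the ratio of the first term to this factor.
Taking principal logarithms of $z$ and of the factors $1+O(1/z)$ gives a holomorphic $\Theta_\pm=z^2+O(\log|z|)$, which proves \EqRef{eq:LargeZ}.

\end{document}
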